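# Near-parametric prediction in the functional convolution model

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions le risque minimax de prévision dans le modèle fonctionnel de convolution, à partir de $n$ couples indépendants de courbes observés sur $[0,1]$. L'entrée suit une loi arbitraire sur une boule de $L^1$, le noyau appartient à une boule de $L^2$, et le bruit est centré et indépendant de l'entrée. Si la variance du bruit est au plus $\sigma^2$ à chaque instant, ce risque équivaut à $\sigma^2\log\log n/n$. Il est d'ordre $1/n$ si le bruit est de plus stationnaire, et d'ordre $\log n/n$ si seule son énergie moyenne est bornée.

**Mots-clés.** Données fonctionnelles ; Modèle de convolution ; Risque minimax ; Régression ridge.

**Abstract.** We determine the minimax prediction risk in the Functional Convolution Model (FCVM) $Y(t)=\int_0^t\theta(s)X(t-s)ds+\epsilon(t)$ when $n$ independent pairs of curves are observed on $[0,1]$ only. The input has an arbitrary law on a ball of $L^1$, the kernel $\theta$ lies in a ball of $L^2$, and the noise is centered and independent of the input. No smoothness or eigenvalue decay is assumed. If the noise variance is at most $\sigma^2$ at each time, the risk is $(1+o(1))\,\sigma^2\log\log n/n$. It is of order $1/n$ if the noise is also stationary, and of order $\log n/n$ if only its mean energy is bounded. Ridge regression attains the three rates.

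The last rate persists for a finite memory and inputs that start before the observation window. Under stationary noise we also bound the minimax risk for $\theta$ itself, for each input law, by moduli of continuity on two arbitrarily close intervals of lags.

**Keywords.** Functional data; Convolution model; Minimax risk; Ridge regression.

## 1 Introduction

In functional regression the unknown parameter has infinite dimension. One therefore expects prediction rates that depend on its smoothness and on the spectrum of the covariate, as they do for a general linear operator between curves (Crambes and Mas [2013]). We show that the Functional Convolution Model (FCVM)

$$Y(t)=\int_0^t\theta(s)X(t-s)\,ds+\epsilon(t),\qquad 0\le t\le1,\tag{1}$$

behaves almost like a regression with a single real parameter, provided the noise has finite energy and is independent of the input.

Manrique, Crambes and Hilgert [MCH] proved that a ridge estimator of $\theta$, computed frequency by frequency, is consistent under this noise assumption. Their estimator needs the whole output, including the response after the input has ended. If recording stops at a fixed time, the Fourier transform no longer diagonalizes the problem. We find the statistical cost of this truncation.

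The closest rates we know are those of Magnani et al. [2025], for convolution on a compact Abelian group with conditionally centered noise. Under a source condition of order $r$ and eigenvalue decay of order $b$, their prediction error is $O(n^{-(2r+1)/(2r+1+1/b)})$. This is $O(n^{-1/2})$ when neither condition is imposed. Abramovich et al. [2013] and Zhang et al. [2025] obtain minimax rates for convolution kernels under white noise, which has infinite energy, and these rates depend on smoothness and ill-posedness. The bounds of Djehiche et al. [2021] for finite impulse responses grow with the number of coefficients. To our knowledge, no near-parametric bound valid for all bounded input laws was known for (1).

Our main tool consists of three inequalities for the leverage of ridge regression, valid for every family of input curves. One of them is a Hardy-type inequality with constant one. A multiscale construction shows that this constant is attained, which gives the exact $\log\log n$ law.

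## 2 Model and Estimator

### 2.1 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $\|\cdot\|_1$ for the $L^1$ norm. Functions are extended by zero, and $h*x$ is the convolution restricted to $[0,1]$. Curves and kernels are real, and operators act on complex functions by linearity. We set $e_\xi(t):=e^{i\xi t}$ and $\|h\|_X^2:=\mathbb E\|h*X\|^2$ for deterministic $h$.

For vectors and matrices, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm. $H^2$ is the Hardy space of the unit disc, and $\|\cdot\|_2$ is the $L^2$ norm for normalized arc length on the circle.

### 2.2 General Hypotheses of the FCVM

Fix $B,R,\sigma>0$. We observe i.i.d. copies $(X_i,Y_i)_{1\le i\le n}$ of (1), where

- **(H1)** $X$ and $\epsilon$ are independent and $\mathbb E\epsilon=0$;
- **(H2)** $\|\theta\|\le R$;
- **(H3)** $\|X\|_1\le B$ almost surely.

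The law of the noise belongs to one of three nested classes:

- $\mathcal N_{\rm st}$: $\mathbb E\,\epsilon(t)\epsilon(s)=\int e^{i\xi(t-s)}\mu(d\xi)$ for a positive measure $\mu$ of mass at most $\sigma^2$;
- $\mathcal N_{\rm var}$: $\mathbb E\,\epsilon(t)^2\le\sigma^2$ for almost every $t$;
- $\mathcal N_{\rm en}$: $\mathbb E\|\epsilon\|^2\le\sigma^2$.

Let $X_0$ be a new, independent input. The minimax prediction risk is

$$\mathcal R_n(\mathcal N):=\inf_{\hat m}\ \sup\ \mathbb E\|\hat m(X_0)-\theta*X_0\|^2 .$$

The infimum is over all predictors based on the sample. The supremum is over all $\theta$ and all laws satisfying (H1)–(H3) with noise in $\mathcal N$.

### 2.3 Finite Window Ridge Estimator

Let $V_ih:=h*X_i$, so that $\|V_i\|\le\|X_i\|_1$, and let $S:=\sum_iV_i^*V_i$. For $\lambda>0$ we define

$$\hat\theta_\lambda:=\arg\min_h\Big\{\sum_{i=1}^n\|Y_i-h*X_i\|^2+\lambda\|h\|^2\Big\}=(S+\lambda)^{-1}\sum_{i=1}^nV_i^*Y_i .\tag{2}$$

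Its variance is controlled by the **leverage operator**

$$P:=\sum_{i=1}^nV_i(S+\lambda)^{-1}V_i^*,\tag{3}$$

the sum of the diagonal blocks of the hat matrix. On the whole real line, (2) is the estimator of [MCH] and $P$ is a Fourier multiplier bounded by one. On a finite window $\|P\|$ can be arbitrarily large.

## 3 Optimality of the Ridge Estimator

Our main result is the following.

**Theorem 1.** *Under (H1)–(H3), as $n\to\infty$,*

$$\mathcal R_n(\mathcal N_{\rm var})=(1+o(1))\,\frac{\sigma^2\log\log n}{n}.\tag{4}$$

*For all sufficiently large $n$,*

$$\frac{\sigma^2}{4n}\le\mathcal R_n(\mathcal N_{\rm st})\le\frac{4(\sigma^2+B^2R^2)}{n},\qquad
\frac{\sigma^2\log n}{14\,n}\le\mathcal R_n(\mathcal N_{\rm en})\le\frac{13\,\sigma^2\log n}{n}.\tag{5}$$

*The predictor $\hat\theta_\lambda*X_0$ with $\lambda=B^2$ attains the three orders. It attains the constant in (4) if $\lambda\to\infty$ and $\lambda=o(\log\log n)$.*

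*Moreover, for each $\sigma'\in(0,\sigma)$ there are an input law and a Gaussian noise law in $\mathcal N_{\rm var}$, both independent of $n$, under which every predictor has maximal risk at least $\sigma'^2\log\log n/n$ for large $n$. This remains true when $\theta$ is further restricted to any centered ball of $C^q[0,1]$, $q\in\mathbb N$.*

Thus neither knowledge of the two laws nor any finite degree of smoothness of $\theta$ improves (4). The upper bounds come from a deterministic statement.

**Theorem 2.** *Let $X_1,\dots,X_n\in L^1[0,1]$ be arbitrary, let $\lambda>0$, and put $\Lambda:=\log(1+\lambda^{-1}\sum_i\|X_i\|_1^2)$. For all $\xi\in\mathbb R$ and $f\in L^2[0,1]$,*

$$\text{(a) }\ \langle Pe_\xi,e_\xi\rangle\le1,\qquad
\text{(b) }\ \langle Pf,f\rangle\le\int_0^1\frac{|f(t)|^2}{1-t}\,dt,\qquad
\text{(c) }\ \|P\|\le12\Lambda .$$

Commutativity of the $V_i$ alone does not give (c). For orthonormal vectors $u_0,\dots,u_n$, the matrices $u_0u_i^*$, $1\le i\le n$, commute and have norm one, yet their leverage operator has norm $n/(1+\lambda)$.

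**Hypothesis (H1)** gives all observations the same noise covariance, whatever their inputs. This is why the blocks in (3) can be summed.

**Hypothesis (H3)** can be replaced in the upper bounds by the condition $\mathbb E\|h*X\|^4\le K\|h\|_X^4$ for all $h$. Centered Gaussian inputs satisfy it with $K=3$. Choose $B$ with $\mathbb P(\|X\|_1>B)\le1/(4K)$ and discard the curves with $\|X_i\|_1>B$. By Cauchy–Schwarz, $\|h\|_X^2\le2\,\mathbb E\big[\|h*X\|^2\mathbf 1_{\{\|X\|_1\le B\}}\big]$, so the bounds are at most doubled.

In (1) the input vanishes before time zero. The next result removes this restriction for models with finite memory, of the type studied by Asencio et al. [2014].

**Theorem 3.** *Fix an integer $L\ge1$ and consider*

$$Y(t)=\int_0^L\theta(s)X(t-s)\,ds+\epsilon(t),\qquad0\le t\le1,$$

*under (H1)–(H3), with the norm of $\theta$ taken on $[0,L]$ and that of $X$ on $[-L,1]$. The corresponding leverage operator satisfies $\|P\|\le96(2L+3)\Lambda$. For large $n$,*

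$$\frac{L\sigma^2\log n}{28\,n}\le\mathcal R_n(\mathcal N_{\rm en})\le\frac{500\,L\sigma^2\log n}{n}.$$

We return to (1) and to the estimation of $\theta$. Fix $\gamma$ with $\|\gamma\|_1\le1$ and replace (H2) by $\theta\in\mathcal C:=\{\gamma*u:\|u\|\le1\}$. For $\gamma(t)=t^{s-1}e^{-t}/\Gamma(s)$, this class consists of the restrictions of the functions in the unit Sobolev ball of order $s$ that vanish at negative times. Let $\|\cdot\|_{[0,\tau]}$ be the norm of $L^2[0,\tau]$. In the spirit of optimal recovery (Donoho [1994]), define

$$\omega_\tau(\delta):=\sup\{\|h\|_{[0,\tau]}:\ h\in\mathcal C,\ \|h\|_X\le\delta\}.$$

Let $\tilde\theta:=\gamma*\hat u$, where $\hat u$ is the estimator (2) with inputs $\gamma*X_i$ and $\lambda=B^2$.

**Theorem 4.** *Assume (H1) and fix any input law satisfying (H3). For $0<\tau'<\tau\le1$ and every $n$,*

$$c\,\omega_{\tau'}(n^{-1/2})^2\le\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta\|_{[0,\tau]}^2\le\sup\mathbb E\|\tilde\theta-\theta\|_{[0,\tau]}^2\le C\,\omega_\tau(n^{-1/2})^2 .$$

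*The suprema are over $\theta\in\mathcal C$ and noise in $\mathcal N_{\rm st}$. The constant $c>0$ depends only on $\sigma$ and $\tau-\tau'$, and $C$ only on $\sigma$ and $B$.*

So $\tilde\theta$, which uses neither the input law nor the noise law, is rate optimal whenever the two moduli have the same order.

## 4 Proofs

### 4.1 An analytic lemma

We use three published results.

**(F1)** (Matrix Fejér–Riesz theorem, Rosenblum [1968].) A matrix trigonometric polynomial that is positive definite on the unit circle equals $F^*F$ there, for a matrix polynomial $F$ invertible on the closed disc.

**(F2)** (Treil [2012, Theorem 1.1 and Lemma 2.1].) Let $\varphi$ be bounded and antianalytic, with values in a Hilbert space $E$. Suppose that the Poisson extension of $|\varphi|^2$ exceeds $|\varphi(z)|^2$ by at most $\Lambda$ throughout the disc. Then the Hankel operator $f\mapsto\mathbb P_-(f\varphi)$, defined on scalar $H^2$, has norm at most $2\sqrt{e\Lambda}$. Here $\mathbb P_-$ keeps the negative Fourier coefficients.

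**(F3)** (Vectorial Nehari theorem, Page [1970].) The norm of this operator is the minimum of $\operatorname{ess\,sup}|\varphi-A|$ on the circle, over bounded analytic $E$-valued functions $A$.

**Lemma 1.** *Let $g=(g_1,\dots,g_n)$ be a row of polynomials with $\log(1+|g|^2/\lambda)\le\Lambda$ on the circle. There is an analytic $(n+1)\times n$ matrix function $Z$ on the disc such that*

$$(g,\sqrt\lambda)\,Z=g,\qquad |Z|^2\le12\Lambda .$$

*Proof.* By (F1), write $I+g^*g/\lambda=F^*F$ on the circle. Put

$$\Psi:=F^{-1},\qquad \Omega:=\begin{pmatrix}I\\-g/\sqrt\lambda\end{pmatrix}\Psi,\qquad I_0:=\begin{pmatrix}I\\0\end{pmatrix}.$$

Then $(g,\sqrt\lambda)\Omega=0$. On the circle we have $\Omega^*\Omega=I$, $\Omega^*I_0=\Psi^*$, $|\Psi|^2\le n$ and $|\det F|^2=1+|g|^2/\lambda$.

Let $s_j$ be the singular values of $\Psi(z)$, where $|z|\le1$. The maximum principle for $\det F$ gives

$$n-|\Psi(z)|^2=\sum_j(1-s_j^2)\le-\sum_j\log s_j^2=\log|\det F(z)|^2\le\Lambda .\tag{6}$$

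The Poisson extension of $|\Psi|^2$ is at most $n$. So (F2) applies to $\varphi=\Psi^*$, with $E$ the space of matrices under the Hilbert–Schmidt norm. By (F3) there is a bounded analytic $A$ with $|\Psi^*-A|^2\le4e\Lambda$ almost everywhere on the circle.

Set $Z:=I_0-\Omega A$, which satisfies the required identity. On the circle,

$$Z=(I-\Omega\Omega^*)I_0+\Omega(\Psi^*-A)$$

is an orthogonal decomposition. Hence $|Z|^2=n-|\Psi|^2+|\Psi^*-A|^2\le(1+4e)\Lambda\le12\Lambda$ there, and therefore in the disc. ∎

Reducing such an equation to a Nehari problem is standard in $H^\infty$ control (Francis [1987]). The determinant bound (6) is what gives a logarithm here.

### 4.2 Proof of Theorem 2

*Reduction to matrices.* For an integer $p$, put $x_{ij}:=\int_{j/p}^{(j+1)/p}X_i$ and $V_i^{(p)}h:=\sum_jx_{ij}h(\cdot-j/p)$. These operators have norm at most $\|X_i\|_1$. By continuity of translations in $L^2(\mathbb R)$, they and their adjoints converge strongly to $V_i$ and $V_i^*$. Their leverage operators thus converge strongly to $P$, and it suffices to treat the $V_i^{(p)}$.

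For each $u\in[0,1/p)$, the operator $V_i^{(p)}$ acts on the vector $(f(u+j/p))_{0\le j<p}$ by a Toeplitz matrix that does not depend on $u$. Number the coordinates backwards, by $t=p-1-j$, and identify $(f_t)$ with the polynomial $\sum_{t<p}f_tz^t$.

Let $U$ be multiplication by $z$ modulo $z^p$, and let $g_i(z):=\sum_jx_{ij}z^j$. The adjoint of $V_i^{(p)}$ becomes $T_i:=g_i(U)$, and the leverage operator becomes

$$Q:=\sum_iT_i^*(\Sigma+\lambda)^{-1}T_i,\qquad\Sigma:=\sum_iT_iT_i^* .$$

Write $Q[f]:=f^*Qf$, and $v_\zeta:=(\zeta^t)_{t<p}$ for $|\zeta|=1$. We prove

$$Q[v_\zeta]\le p,\qquad Q[f]\le\sum_{t<p}\frac{p}{t+1}|f_t|^2,\qquad Q[f]\le12\Lambda|f|^2.\tag{7}$$

Coordinate $t$ lies within $(t+1)/p$ of time $1$. Integrating (7) over $u$ therefore gives (a), (b) and (c).

For a surjective matrix $A$ one has $v^*(AA^*)^{-1}v=\min\{|y|^2:Ay=v\}$. With $A=(T_1,\dots,T_n,\sqrt\lambda I)$ this gives

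$$Q[f]=\min\Big\{\sum_{i,j}|y_{ji}|^2+\sum_i|r_i|^2:\ \sum_jT_jy_{ji}+\sqrt\lambda\,r_i=T_if\ \text{ for all }i\Big\}.\tag{8}$$

*First inequality.* The matrix $C_\zeta:=\frac12I+\sum_{k\ge1}\zeta^kU^k$ commutes with every $T_i$, and $C_\zeta+C_\zeta^*=v_\zeta v_\zeta^*$. Hence

$$\operatorname{tr}(QC_\zeta)=\sum_i\operatorname{tr}\big((\Sigma+\lambda)^{-1}C_\zeta T_iT_i^*\big)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}C_\zeta\big).$$

Taking twice the real part gives $Q[v_\zeta]=v_\zeta^*\Sigma(\Sigma+\lambda)^{-1}v_\zeta\le p$.

*Second inequality.* The contraction $U$ commutes with the $T_i$. Applying it to the constraints in (8) shows that $Q[Uf]\le Q[f]$. So $Q-U^*QU=W^*W$ for a matrix $W$ with columns $w_0,\dots,w_{p-1}$. Set $w_m:=0$ for $m\ge p$. Since $U^p=0$, telescoping gives

$$Q[f]=\sum_{s\ge0}|WU^sf|^2=\sum_{s\ge0}\Big|\sum_tf_tw_{s+t}\Big|^2.\tag{9}$$

For $0\le k<p$ define

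$$a_k(\zeta):=\sum_{m\ge k}w_m\zeta^m,\qquad b_k(\zeta):=\sum_{k\le t<p}\frac{f_t}{t+1}\zeta^{-t}.$$

By (9) and the first inequality, $\sum_k|a_k(\zeta)|^2=Q[v_\zeta]\le p$ on the circle. For $s\ge0$, the $s$-th Fourier coefficient of $\sum_kb_ka_k$ is

$$\sum_k\sum_{t\ge k}\frac{f_t}{t+1}w_{s+t}=\sum_tf_tw_{s+t}.$$

Bessel's inequality and Cauchy–Schwarz now yield

$$Q[f]\le\Big\|\sum_kb_ka_k\Big\|_2^2\le p\sum_k\|b_k\|_2^2=p\sum_t\frac{|f_t|^2}{t+1}.$$

*Third inequality.* Since $|g_i|\le\|X_i\|_1$ on the circle, Lemma 1 applies. The columns of $fZ$, reduced modulo $z^p$, are admissible in (8). Thus $Q[f]\le\|fZ\|_2^2\le12\Lambda|f|^2$. ∎

### 4.3 Upper bounds in Theorem 1

Let $D_n:=\mathbb E\langle P\epsilon,\epsilon\rangle$, where $P$ is built from $n$ inputs independent of $\epsilon$. The next lemma adapts the exchangeability argument of Mourtada and Rosasco [2022].

**Lemma 2.** *Under (H1) and (H3),*

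$$\mathbb E\|\hat\theta_\lambda-\theta\|^2\le\frac{D_n}\lambda+\|\theta\|^2,\qquad
\mathbb E\|(\hat\theta_\lambda-\theta)*X_0\|^2\le\Big(1+\frac{B^2}\lambda\Big)^2\,\frac{D_{n+1}+\lambda\|\theta\|^2}{n+1}.$$

*Proof.* Put $M:=S+\lambda$ and $v:=\sum_{i=1}^nV_i^*\epsilon_i-\lambda\theta$, so that $\hat\theta_\lambda-\theta=M^{-1}v$. By (H1) the cross terms in $\mathbb E\langle M^{-1}v,v\rangle$ vanish, and

$$\mathbb E\Big[\sum_{i=1}^n\|V_i(\hat\theta_\lambda-\theta)\|^2+\lambda\|\hat\theta_\lambda-\theta\|^2\Big]=\mathbb E\langle M^{-1}v,v\rangle\le D_n+\lambda\|\theta\|^2.\tag{10}$$

This proves the first claim.

Now add an observation with index $0$. Let $M_+:=M+V_0^*V_0$ and $\Pi:=V_0M_+^{-1}V_0^*$. Since $M_+\ge V_0^*V_0+\lambda$, we have $0\le\Pi\le B^2/(B^2+\lambda)$. The resolvent identity gives $(I-\Pi)V_0M^{-1}=V_0M_+^{-1}$. As $\epsilon_0$ is centered and independent of everything else,

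$$\mathbb E\|V_0M^{-1}v\|^2\le(1+B^2/\lambda)^2\,\mathbb E\|V_0M_+^{-1}(v+V_0^*\epsilon_0)\|^2 .$$

The last expectation is the error at index $0$ of the estimator based on all $n+1$ observations. By exchangeability it equals the average error over the $n+1$ indices, which (10) bounds. ∎

Put $\Lambda_*:=\max\{1,\log(1+(n+1)B^2/\lambda)\}$, and let $D$ denote $D_n$ or $D_{n+1}$.

- In $\mathcal N_{\rm st}$, (a) gives $D=\mathbb E\int\langle Pe_\xi,e_\xi\rangle\mu(d\xi)\le\sigma^2$.
- In $\mathcal N_{\rm en}$, (c) gives $D\le12\sigma^2\Lambda_*$.
- In $\mathcal N_{\rm var}$, split $\epsilon$ at time $1-1/\Lambda_*$. Apply (b) to the earlier part and (c) to the later part. The triangle inequality gives $D\le\sigma^2\big(\sqrt{\log\Lambda_*}+\sqrt{12}\big)^2$.

Lemma 2 with $\lambda=B^2$ gives the three orders and the upper bound for $\mathcal N_{\rm st}$. With $\lambda\to\infty$ and $\lambda=o(\log\log n)$ it gives the other two upper bounds. ∎

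### 4.4 Lower bounds in Theorem 1

**Lemma 3.** *Let $X$ take countably many values $x_\alpha$ with probabilities $p_\alpha$, and equal $0$ otherwise. Let $\epsilon=\sum_\nu G_\nu\varphi_\nu$, with i.i.d. standard normal $G_\nu$ and $\sum_\nu\|\varphi_\nu\|^2<\infty$. Suppose that functions $h_\alpha$ admit finite expansions $h_\alpha*x_\beta=\sum_\nu a_{\alpha\beta\nu}\varphi_\nu$, with*

$$I_\alpha:=\sum_\beta p_\beta\sum_\nu a_{\alpha\beta\nu}^2<\infty .$$

*For a finite index set $\mathcal A$, the maximal risk of any predictor over the kernels $\theta=\sum_{\alpha\in\mathcal A}c_\alpha h_\alpha$, $|c_\alpha|\le n^{-1/4}$, is at least*

$$\sum_{\alpha\in\mathcal A}\frac{p_\alpha\|h_\alpha*x_\alpha\|^2}{nI_\alpha+\pi^2\sqrt n}.$$

*Proof.* Let $\delta:=n^{-1/4}$. Draw the $c_\alpha$ independently with density $\delta^{-1}\cos^2(\pi c/2\delta)$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2\sqrt n$.

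Fix $\alpha$. Reveal the other coefficients, the labels $\beta_i$ of the inputs, and the variables $G_{i\nu}+c_\alpha a_{\alpha\beta_i\nu}$, with $a_{\alpha\beta_i\nu}=0$ for a zero input. These determine the sample, and their Fisher information about $c_\alpha$ is $nI_\alpha$. The van Trees inequality (Gill and Levit [1995]) bounds the Bayes quadratic risk below by the inverse of the sum of the two informations. So every estimator $\hat c$ satisfies $\mathbb E(\hat c-c_\alpha)^2\ge(nI_\alpha+\pi^2\sqrt n)^{-1}$.

Project $\hat m(x_\alpha)-\sum_{\beta\ne\alpha}c_\beta h_\beta*x_\alpha$ onto the line spanned by $h_\alpha*x_\alpha$. This defines an estimator $\hat c$ with

$$\|\hat m(x_\alpha)-\theta*x_\alpha\|^2\ge\|h_\alpha*x_\alpha\|^2(\hat c-c_\alpha)^2 .$$

Take expectations, multiply by $p_\alpha$ and sum over $\mathcal A$. ∎

**Stationary noise.** Take $X\equiv B$, $h(t)=B^{-1}\cos t$ and $\epsilon(t)=\sigma(G_1\cos t+G_2\sin t)$. Then $h*X=\sin$, $I=\sigma^{-2}$ and $\|\sin\|^2>1/4$. Lemma 3 gives the bound.

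**Bounded energy.** Let $J:=\lfloor\frac15\log_2n\rfloor$, $\eta:=1/J$, $\phi:=\mathbf 1_{[0,\eta/2]}$ and $\psi:=\phi/\|\phi*\phi\|$. For $0\le j<J$ put $p_j:=1/J$ and

$$x_j:=B\,2^{j-J}\phi(\cdot-j\eta),\qquad h_j:=B^{-1}2^{J-j}\psi(\cdot-1+(j+1)\eta).$$

For $0\le m<J$, the function $\rho_m:=(\psi*\phi)(\cdot-1+(m+1)\eta)$ has norm one. We have $h_j*x_l=2^{-(j-l)}\rho_{j-l}$ if $l\le j$. If $l>j$, the response falls outside the window and $h_j*x_l=0$.

Take $\varphi_m:=\sigma2^{-(m+1)/2}\rho_m$. The noise belongs to $\mathcal N_{\rm en}$, and $I_j\le4/(J\sigma^2)$. Also $\sum_j\|h_j\|=O(J2^J)=o(n^{1/4})$, so (H2) holds for large $n$. Lemma 3 gives the lower bound $(1+o(1))J\sigma^2/(4n)$. This suffices because $20\log2<14$.

**Bounded variance.** We superpose copies of the last construction at about $\log\log n$ time scales. Each scale has its own frequencies and places almost all its noise on its own time interval.

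*Step 1: building blocks.* Fix $\kappa\in(0,1/2)$. Constants $C$ may depend on $\kappa$. All levels $k,l$ are at least a large integer $k_0$, which does not depend on $n$.

Choose a real trigonometric polynomial $w(t)=\sum_{1\le|\nu|\le N}w_\nu e^{i\nu t}$ with $|w|\le1$ and mean square greater than $1-\kappa$. A Fejér mean of a square wave will do. Let $d(t):=\sum_{1\le|\nu|\le N}e^{i\nu t}$.

Choose nonnegative $\chi,\chi_0\in C_c^\infty(0,1)$ such that the sum of their supports lies in $(0,1)$, $\chi*\chi_0\le1$ and $\|\chi*\chi_0\|^2>1-\kappa$. For this, take $\chi$ close to an indicator and $\chi_0$ a narrow probability density near $0$. Set

$$\eta_k:=(1-\kappa)^k,\qquad b_k:=\kappa\eta_k,\qquad J_k:=\lfloor1/\eta_k\rfloor,\qquad\xi_k:=\kappa^{-4J_k},$$

$$\psi_k(t):=\chi(t/b_k)\,w(\xi_kt),\qquad\phi_k(t):=b_k^{-1}\chi_0(t/b_k)\,d(\xi_kt).$$

Let $K:=\max(k,l)$, and expand $w$ and $d$ in the integral defining $\psi_k*\phi_l$. Since $\xi_{k+1}\ge2N\xi_k$, each term oscillates at frequency at least $\xi_K/2$, unless $k=l$ and the two harmonics coincide. Its amplitude has total variation at most $C/b_l\le CJ_K$. One integration by parts gives

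$$\big|\psi_k*\phi_l(t)-\mathbf 1_{\{k=l\}}(\chi*\chi_0)(t/b_k)\,w(\xi_kt)\big|\le CJ_K/\xi_K .\tag{11}$$

The function $\rho_k:=\psi_k*\phi_k$ is supported in $(0,b_k)$. Since $b_k\xi_k\to\infty$ and $J_kb_k\to\kappa$, (11) and the Riemann–Lebesgue lemma give

$$|\rho_k|\le1+\kappa,\qquad J_k\|\rho_k\|^2\ge\kappa(1-\kappa)^2.\tag{12}$$

*Step 2: the input law.* For $\alpha=(k,j)$ with $0\le j<J_k$, put $p_\alpha:=J_k^{-2}$ and

$$x_\alpha:=\kappa^{2J_k-j}\phi_k(\cdot-j\eta_k),\qquad h_\alpha:=\kappa^{j-2J_k}\psi_k(\cdot-1+(j+1)\eta_k).$$

For $k_0$ large, $\sum_\alpha p_\alpha\le1$ and $\sup|x_\alpha|\le CJ_k\kappa^{J_k}\le B$.

Write $\rho_{km}:=\rho_k(\cdot-1+(m+1)\eta_k)$ for $0\le m<J_k$. Within one level,

$$h_{(k,j)}*x_{(k,j')}=\kappa^{j-j'}\rho_{k,j-j'}\quad\text{if }j'\le j,\tag{13}$$

and this convolution vanishes if $j'>j$. If $\alpha$ and $\beta$ have different levels, the larger being $K$, then (11) gives

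$$\sup|h_\alpha*x_\beta|\le CJ_K\kappa^{2J_K}.\tag{14}$$

*Step 3: the noise law.* Put $s^2:=\sigma^2\big/\big(\frac{(1+\kappa)^2}{1-\kappa}+\kappa\big)$. Let the $\varphi_\nu$ consist of the two families

$$s\,\kappa^{m/2}\rho_{km},\qquad\qquad s\,(\kappa p_\alpha)^{-1/2}\,h_\alpha*x_\beta\quad(\alpha,\beta\text{ of different levels}).$$

If $\rho_{km}(t)\ne0$, then $(m+1)\eta_{k+1}<1-t<(m+1)\eta_k$. For given $t$ and $m$ this holds for at most one $k$. By (12), the first family contributes at most $s^2(1+\kappa)^2/(1-\kappa)$ to the variance at time $t$.

There are at most $CJ_K^2$ pairs $(\alpha,\beta)$ whose larger level is $K$. By (14), the second family contributes at most

$$Cs^2\sum_{K\ge k_0}J_K^6\kappa^{4J_K}\le\kappa s^2 .$$

The noise therefore belongs to $\mathcal N_{\rm var}$. Using (13) within a level and the second family across levels,

$$I_\alpha\le s^{-2}\Big(p_\alpha\sum_{m\ge0}\kappa^m+\kappa p_\alpha\sum_\beta p_\beta\Big)\le s^{-2}p_\alpha\Big(\frac1{1-\kappa}+\kappa\Big).\tag{15}$$

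*Step 4: counting the levels.* Let $\mathcal A$ contain the indices with $J_k\le\log n/\log\log n$. They occupy $(1+o(1))\log\log n/|\log(1-\kappa)|$ levels. For fixed $q$,

$$\sum_{\alpha\in\mathcal A}\|h_\alpha\|_{C^q}\le\exp\big(O(\log n/\log\log n)\big)=n^{o(1)} .$$

So the kernels in Lemma 3 tend to zero in $C^q$, uniformly. Also $\sqrt n=o(np_\alpha)$ uniformly on $\mathcal A$. By (12), (15) and Lemma 3, the maximal risk is at least

$$(1+o(1))\;\frac{s^2(1-\kappa)^2}{(1-\kappa)^{-1}+\kappa}\cdot\frac{\kappa}{|\log(1-\kappa)|}\cdot\frac{\log\log n}{n}.$$

The coefficient tends to $\sigma^2$ as $\kappa\to0$. The two laws do not depend on $n$, so this completes the proof of Theorem 1. ∎

### 4.5 Proof of Theorem 3

Discretize as in Section 4.2, with $p$ even and $-Lp\le j<p$. Put $g_i(z):=\sum_jx_{ij}z^{j+Lp}$, of degree less than $(L+1)p$. With the output coordinates numbered backwards, the adjoint of the $i$-th design matrix maps $f$ to a fixed block of coefficients of $g_if$. The minimum norm formula used for (8) shows that the leverage matrix satisfies

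$$Q[f]\le\|\Xi\|_2^2\tag{16}$$

whenever $\Xi$ is an $(n+1)\times n$ matrix over $H^2$, its first $n$ rows are polynomials of degree less than $p$, and $(g,\sqrt\lambda)\Xi=fg$.

Suppose first that $\deg f<p/2$. Set $\varrho:=e^{\Lambda/p}$ and $\Lambda':=(2L+3)\Lambda$. On $|z|=\varrho$ we have $|g_i|\le e^{(L+1)\Lambda}\|X_i\|_1$, and hence $\log(1+|g|^2/\lambda)\le\Lambda'$. Lemma 1, applied to $g(\varrho\,\cdot)$, provides $Z$ analytic on $|z|<\varrho$ with $(g,\sqrt\lambda)Z=g$ and $|Z|^2\le12\Lambda'$.

Write $fZ=Z_0+Z_1$, where $Z_0$ contains the Taylor terms of degree less than $p$. Parseval's identity, on the unit circle and on circles of radius tending to $\varrho$, gives

$$\|Z_0\|_2\le\sqrt{12\Lambda'}\,|f|,\qquad\|Z_1\|_2\le\varrho^{-p}\varrho^{p/2}\sqrt{12\Lambda'}\,|f|=e^{-\Lambda/2}\sqrt{12\Lambda'}\,|f|.$$

Form $\Xi$ by adding the row $\lambda^{-1/2}(g,\sqrt\lambda)Z_1$ to the last row of $Z_0$. The added row has norm at most $e^{\Lambda/2}\|Z_1\|_2$, and $\Xi$ is admissible in (16). Thus $Q[f]\le48\Lambda'|f|^2$.

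Reversing both time and lag preserves the form of the model, so the same bound holds on the other half of the window. Splitting a general $f$ into its two halves gives $\|P\|\le96\Lambda'$. Lemma 2 holds with the same proof, and the upper bound follows on taking $\lambda=\log\log n$.

For the lower bound, use the bounded energy construction with the same noise. Take the inputs $x_j(\cdot+2q)$ with equal probabilities and the kernels $h_j(\cdot-2q)$, for $0\le q<\lceil L/2\rceil$. An input and a kernel with different $q$ produce no output on $[0,1]$. Each $p_\alpha$ and $I_\alpha$ is divided by $\lceil L/2\rceil$, while the number of indices is multiplied by it. Lemma 3 gives $(1+o(1))\lceil L/2\rceil J\sigma^2/(4n)$. ∎

### 4.6 Proof of Theorem 4

*Upper bound.* By homogeneity, every $h=\gamma*u$ satisfies

$$\|h\|_{[0,\tau]}^2\le\omega_\tau(n^{-1/2})^2\,\big(\|u\|^2+n\|h\|_X^2\big).$$

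Apply this to $\tilde\theta-\theta$, and use Lemma 2 with inputs $\gamma*X_i$ and $D_n,D_{n+1}\le\sigma^2$. We obtain $C=(\sigma^2+B^2)(4+B^{-2})$.

*Lower bound.* Take $h=\gamma*u$ with $\|u\|\le1$, $n\|h\|_X^2\le1$ and $\|h\|_{[0,\tau']}>0$. If there is no such $h$, there is nothing to prove. Fix a real $\phi\in C_c^\infty(0,\tau-\tau')$ with $\|\phi\|=1$, and define

$$h_\xi:=(\phi e_\xi)*h,\qquad F_\xi:=e_{-\xi}\cdot(h_\xi*X),\qquad\mathcal K(\xi):=\|(\phi e_\xi)*u\|^2+n\,\mathbb E\|F_\xi'+F_\xi\|^2 .$$

Then $F_\xi(0)=0$ and $F_\xi'+F_\xi=e_{-\xi}\cdot\big(((\phi'+\phi)e_\xi)*h*X\big)$.

Plancherel's identity gives $\frac1{2\pi}\int|(\phi e_\xi)*f(t)|^2d\xi=\int\phi(s)^2|f(t-s)|^2ds$, and likewise for $\phi'+\phi$. Integrating over $t$,

$$\frac1{2\pi}\int\|h_\xi\|_{[0,\tau]}^2\,d\xi\ge\|h\|_{[0,\tau']}^2,\qquad\frac1{2\pi}\int\mathcal K(\xi)\,d\xi\le C_1:=1+\|\phi'+\phi\|^2 .$$

Since $\mathcal K(\xi)=0$ implies $h_\xi=0$, some $\xi$ satisfies $\mathcal K(\xi)>0$ and $\|h_\xi\|_{[0,\tau]}^2\ge\mathcal K(\xi)\|h\|_{[0,\tau']}^2/C_1$.

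Choose $a$, either real or purely imaginary, with $|a|^2=\min(1,\sigma^2)/\mathcal K(\xi)$, so that $\theta_1:=\operatorname{Re}(ah_\xi)$ retains at least half the squared norm of $ah_\xi$ on $[0,\tau]$. Then $\theta_1\in\mathcal C$ and

$$\|\theta_1\|_{[0,\tau]}^2\ge\frac{\min(1,\sigma^2)}{2C_1}\|h\|_{[0,\tau']}^2 .$$

Let $\epsilon:=\operatorname{Re}\big(e_\xi(O_1+iO_2)\big)$, where $O_1,O_2$ are independent Ornstein–Uhlenbeck processes with covariance $\sigma^2e^{-|t-s|}$. Its covariance is $\sigma^2e^{-|t-s|}\cos\xi(t-s)$, so its law belongs to $\mathcal N_{\rm st}$.

Replacing $\theta=0$ by $\theta_1$ amounts to shifting $O_1+iO_2$ by $aF_\xi$. By the Cameron–Martin formula and data processing, the Kullback divergence between the two samples is at most

$$\frac{n|a|^2\,\mathbb E\|F_\xi'+F_\xi\|^2}{4\sigma^2}\le\frac14 .$$

By Pinsker's inequality their total variation distance is less than $1/2$. Since $\|\hat\theta\|_{[0,\tau]}^2+\|\hat\theta-\theta_1\|_{[0,\tau]}^2\ge\frac12\|\theta_1\|_{[0,\tau]}^2$, any estimator has risk at least $\frac18\|\theta_1\|_{[0,\tau]}^2$ at one of the two points. Taking the supremum over $h$ concludes the proof. ∎

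## 5 Conclusions

With bounded inputs and independent noise of finite energy, the FCVM can be predicted at a nearly parametric rate, without smoothness or spectral assumptions. Truncating the outputs costs no more than a constant for stationary noise. In the worst case it costs a factor asymptotic to $\log\log n$ for noise of bounded variance, and a factor of order $\log n$ for noise of bounded energy.

The loss comes from the noise near the end of the record. By Theorem 2(b), the rate is $1/n$ whenever $\int_0^1\mathbb E\epsilon(t)^2(1-t)^{-1}dt<\infty$. This includes the Brownian bridge noise used in [MCH].

We have not determined the exact constants in (5), nor whether one can take $\tau'=\tau$ in Theorem 4 for a given input law. The sharp rates for $\mathcal N_{\rm st}$ and $\mathcal N_{\rm var}$ in the model of Theorem 3 also remain open.

## References

Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electronic Journal of Statistics*, 7, 1094–1128.

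Asencio, M., Hooker, G. and Gao, H. O. (2014). Functional convolution models. *Statistical Modelling*, 14, 315–335.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli*, 19, 2627–2651.

Djehiche, B., Mazhar, O. and Rojas, C. R. (2021). Finite impulse response models: a non-asymptotic analysis of the least squares estimator. *Bernoulli*, 27, 976–1000.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22, 238–270.

Francis, B. A. (1987). *A Course in $H_\infty$ Control Theory*. Springer.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Magnani, E., De Vito, E., Hennig, P. and Rosasco, L. (2025). Learning convolution operators on compact Abelian groups. arXiv:2501.05279.

[MCH] Manrique, T., Crambes, C. and Hilgert, N. Estimation in functional convolution model. Conference paper.

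Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 1055–1063.

Page, L. B. (1970). Bounded and compact vectorial Hankel operators. *Transactions of the American Mathematical Society*, 150, 529–539.

Rosenblum, M. (1968). Vectorial Toeplitz operators and the Fejér–Riesz theorem. *Journal of Mathematical Analysis and Applications*, 23, 139–147.

Treil, S. (2012). A remark on the reproducing kernel thesis for Hankel operators. arXiv:1201.0063.

Zhang, S., Wang, X. and Lu, F. (2025). Minimax rates for learning kernels in operators. arXiv:2502.20368.
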